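# THE RARE BANDS CAN GIVE THE WRONG VERDICT ON MODEL COLLAPSE: TAIL INFLATION FAVOURS SHORT ITEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Raising the sampling temperature $\tau$ in recursive training can improve held-out loss on rare tokens while making perplexity worse. We ask which of the two is then right about the rare items the model retains. We answer in the memorization model of accumulate-subsample training, with one change: a Zipf-distributed item is a string of tokens, and temperature acts on each token. Either measurement can be right. At any fixed generation, the sign of an explicit entropy gap decides whether the error is asymptotically the best or the worst that accumulation allows. Over many generations, at every $\tau>1$, the pool converges to the law that splits mass equally at each fork of the real corpus's prefix tree. The error exponent becomes $\min(c,\gamma)$, where $c$ is the clean exponent and $\gamma$ depends only on item lengths and vocabulary size. Whenever the best fixed-generation temperatures form a bounded window above 1, every one of them eventually worsens the exponent. Two sources can have identical limiting frequency-band losses and opposite outcomes. For randomly spelled items below a sharp entropy threshold, the long-run error tends to one as the corpus grows.

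## 1 INTRODUCTION

Models trained on their predecessors' output lose rare content first (Shumailov et al., 2024), and recent work uses a higher sampling temperature as a counterweight. Benati et al. (2026) add high-temperature samples to the training objective. Anonymous (2027) generate at $\tau=1.15$, call this *tail inflation*, and split held-out loss into bands by the training frequency of the target token. Their rare bands prefer $\tau=1.15$ to $\tau=1$ in all ten conditions, while the aggregate prefers $\tau=1$ in five.

Their theory gives a reason to believe the rare bands. It measures error as missing mass, the probability of the items absent from a training set of size $T$. It proves that unbiased sampling keeps this error at $O(T^{-c})$, and it argues from a mean-field equation that $\tau>1$ pushes rare items away from extinction. In that theory an item is a single token. But a name, a phrase or a fact is a string, and a decoder applies its temperature once per token. This raises a question. *When the aggregate and the rare bands disagree about tail inflation, which is right about the missing mass?*

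The answer depends on why the endangered items are rare. At each fork, a higher temperature moves probability from likely tokens to unlikely ones. An item that is rare because it contains an unlikely token gains. An item that is rare because it takes a likely branch at many forks loses at each of them. The bands record the transfer between tokens and do not tell us which kind of item makes up the tail.

We prove four things.

**An all-or-nothing law.** At every fixed generation we find the error to first order, at $\tau=1$ and at every non-critical temperature. Tempering either saves almost all of the real corpus's tail or contributes nothing to it (Theorem 1).

**The exact limit.** For any corpus and any $\tau>1$, the pool converges almost surely to a law that ignores both $\tau$ and the multiplicities in the real corpus (Theorem 2).

**A new scaling exponent.** The long-run error is $\Theta(T^{-\min(c,\gamma)})$. For randomly spelled items it can tend to one (Theorems 3 and 4).

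**A limit on what the bands show.** For a large class of sources, the rarest band favours tail inflation and the aggregate opposes it whatever happens to the missing mass (Proposition 1, Corollary 4).

## 2 Related Work

**Bounded collapse and the memorization model.** The memorization model is due to Hutter (2021). Dohmatob et al. (2024) use it to show that cutting or narrowing a generator's tail changes the scaling law. Kazdan et al. (2025) introduced accumulate-subsample training. Anonymous (2027) bound its error at $\tau=1$, and we use their two martingale lemmas for that case. They observe that inflation has no cost in pure memorization, obtain an interior optimum in simulation by adding smoothing and discounting, and leave a sequential treatment open. We show that sequential structure alone gives inflation a cost and an interior optimum.

**Temperature in closed loops.** Marchi et al. (2024) prove that tempering a whole output distribution at $\tau>1$ drives an accumulating loop towards uniformity. Laruelle & Pagès (2019) study the related urns with concave reinforcement. These are the closest results to Theorem 2. Our urns are nested and are fed through a finite subsample, and their limit can be far from uniform on items. Riis (2026) characterizes the fixed points of $n$-gram retraining. Srivastava (2026) measures the temperatures at which Rényi entropies of generated words turn from loss to gain. To our knowledge, no earlier work gives the missing mass under recursive per-token tempering.

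**Borrowed ideas.** It is well known that per-token and whole-sequence temperature differ in a single round of decoding (Shih et al., 2023; Kempton & Burrell, 2025). That random typing produces a Zipf law is classical (Miller, 1957; Conrad & Mitzenmacher, 2004). The equal-split law is the visibility measure of Lyons et al. (1995), who study how such measures concentrate on a small part of a random tree. Our change of measure is the standard many-to-one device for branching random walks.

## 3 Setting and Theory

**Source.** The vocabulary has $m$ tokens, of which at least two are *open* and the rest, at least one, are *closing*. An *item* is a string of open tokens followed by one closing token. After an open token $a$, the next token has law $\pi_a$, with all entries in $[\pi_{\min},\pi_{\max}]\subset(0,1)$. The first token has law $\pi_{a_0}$ for a fixed open $a_0$. Write $\pi_v$ for the next-token law after an open string $v$, and $p(v)$ for the probability that an item begins with $v$.

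**Recursion.** A real corpus of $T$ items is drawn independently from $p$. Each generation adds $kT$ synthetic items to the pool, with $k>0$ fixed and $kT$ an integer, so pool $n$ has size $N_n=T(1+nk)$. Generation 0 trains on the real corpus. Generation $n\ge1$ trains on $T$ draws with replacement from pool $n$.

Let $C_n(v)$ and $X_n(v)$ count the items beginning with $v$ in the pool and in the training set. The model predicts token $j$ after $v$ with probability $X_n(vj)/X_n(v)$. It generates items independently, token by token, through the decoder
$$\Theta(z)_j=\frac{z_j^\alpha}{\sum_i z_i^\alpha},\qquad \alpha=1/\tau .$$
Write $q_n(v)$ for the probability that a generated item begins with $v$. The error and the clean learning curve are the following sums over items:
$$E_n=\sum_x p(x)\mathbf 1\{X_n(x)=0\},\qquad \mu(t)=\sum_x p(x)e^{-tp(x)}.$$
At $\tau=1$ the product of predictions telescopes to $q_n(v)=X_n(v)/T$, which is the unbiased generator. Implicit constants may depend on the source, $k$ and $\tau$, and on $n$ when $n$ is fixed.

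### 3.1 The endangered items

Let $\rho(\theta)$ be the spectral radius of the matrix $(\pi_a(j)^\theta)$ indexed by open $a,j$. It is continuous and strictly decreasing, with $\rho(0)\ge2$ and $\rho(1)<1$. Define $\beta>1$ by $\rho(1/\beta)=1$, and put $c=1-1/\beta$. With $u$ the positive right eigenvector at $\theta=1/\beta$,
$$\nu_a(j)=\pi_a(j)^{1/\beta}u_j/u_a$$
is a transition matrix on open tokens. Let $\sigma$ be its stationary law, $\xi$ the chain started from $a_0$, and $\xi_\ell$ the string of its first $\ell$ steps.

This chain describes the items whose expected count is of order one. Call a sequence of items $x_T$ *typical* if $Tp(x_T)$ stays bounded away from $0$ and $\infty$, and the open parts of the $x_T$ are prefixes of one infinite path whose transition frequencies converge to $\sigma_a\nu_a(j)$.

**Lemma 1 (the Zipf tail).** *The item of rank $i$ has probability $\Theta(i^{-\beta})$. Let $\varphi$ be continuous and positive on $(0,\infty)$, with $\varphi(\lambda)=O(\min(1,1/\lambda))$.*

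*(a) $\sum_x p(x)\varphi(Tp(x))=\Theta(T^{-c})$. In particular $\mu(T)=\Theta(T^{-c})$.*

*(b) If $0\le f_T\le1$ and $f_T(x_T)\to0$ along every typical sequence, then $\sum_x p(x)\varphi(Tp(x))f_T(x)=o(T^{-c})$.*

All proofs are in Appendix A. Define the surprisal per token of an endangered item, and the mean Rényi entropy of the forks it passes:
$$h=-\sum_{a,j}\sigma_a\nu_a(j)\log\pi_a(j),\qquad H_\alpha=\sum_a\frac{\sigma_a}{1-\alpha}\log\sum_{j=1}^m\pi_a(j)^\alpha .$$
Here $H_1$ is the Shannon limit. Tempering changes the item's log-probability, per token, by
$$D(\tau)=\sum_{a,j}\sigma_a\nu_a(j)\log\frac{\Theta(\pi_a)_j}{\pi_a(j)}=(1-\alpha)(h-H_\alpha).\tag{1}$$

### 3.2 A fixed number of generations

Put $s_n=1-e^{-1/(1+nk)}$, the limiting chance that a given real example enters training set $n$. Every generator that emits only training items satisfies
$$(1+o(1))\,\mu(T)=\mathbb E[E_0]\;\le\;\mathbb E[E_n]\;\le\;\mu(s_nT).\tag{2}$$
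At the lower end recursion loses nothing. At the upper end synthetic data only dilutes the pool.

**Theorem 1 (All or nothing).** *Fix $n\ge1$. As $T\to\infty$,*
$$\mathbb E[E_n]=(1+o(1))\,\mu(sT),\qquad s=\begin{cases}1&\text{if }D(\tau)>0,\\ \kappa_n&\text{if }\tau=1,\\ s_n&\text{if }D(\tau)<0,\end{cases}$$
*where $\kappa_n$ depends only on $n$ and $k$, and $s_n<\kappa_n\le1-1/e$.*

By Lemma 1(a), applied to differences of exponentials, these three errors are separated by constant factors. Unless every $\pi_a$ is uniform, $H_\alpha$ decreases strictly from $H_0=\log m$. Eq. (1) therefore gives the following.

**Corollary 1 (An interior optimum).** *Suppose $H_1<h<\log m$, and let $\tau_c>1$ be the unique solution of $H_{1/\tau_c}=h$. At every fixed generation, the error asymptotically attains the lower end of (2) for $1<\tau<\tau_c$. It attains the upper end for $\tau<1$ and for $\tau>\tau_c$.*

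Above $\tau_c$, inflating the tail does as much damage as suppressing it. The side on which a temperature falls can be read from generation 0, without held-out data. Call $x$ a *singleton* if $C_0(x)=1$.

**Corollary 2 (A diagnostic).** *The expected number of singletons with $q_0(x)>1/T$, divided by the expected number of singletons, tends to $1$ if $D(\tau)>0$ and to $0$ if $D(\tau)<0$.*

### 3.3 The limit of tail inflation

Let $\deg(v)$ be the number of distinct tokens that follow $v$ in the real corpus. The *equal-split law* is
$$U(x)=\prod_{v\text{ a proper prefix of }x}\frac1{\deg(v)}$$
for $x$ in the corpus, and $U(x)=0$ for other items. The next result makes no assumption on the source.

**Theorem 2 (The equal-split limit).** *Let the real corpus be any $T\ge3$ strings, none a proper prefix of another. For every $\tau>1$, almost surely $C_n(x)/N_n\to U(x)$ for every item $x$.*

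Dominated convergence gives a long-run error that is the same for all $\tau>1$ and all $k$:
$$\mathcal E_\infty:=\lim_{n\to\infty}\mathbb E[E_n]=\sum_x p(x)\,\mathbb E\big[(1-U(x))^T\big].\tag{3}$$

If items are single tokens, $U$ is uniform on about $T^{1/\beta}$ of them, and almost none is lost. For strings, an item that passes $\ell$ full forks receives at most $m^{-\ell}$. It is lost once $\ell$ is well above $\log_mT$, however often it occurred. Items of length $\ell$ have total mass $\Theta(\rho(1)^\ell)$, which motivates
$$\gamma=\frac{-\log\rho(1)}{\log m}.$$

**Theorem 3 (The long-run exponent).** *For every $\tau>1$,*
$$\mathcal E_\infty=\Theta\big(T^{-\min(c,\gamma)}\big),$$
*and $\mathcal E_\infty=(1+o(1))\mu(T)$ if $\gamma>c$. For $\tau=1$ there are constants $\delta,K>0$ such that $(1+\delta)\mu(T)\le\mathbb E[E_n]\le K\mu(T)$ for all large $T$ and all $n\ge1$.*

So tail inflation gains a constant factor when $\gamma>c$ and loses a factor of order $T^{c-\gamma}$ when $\gamma<c$. The exponent $\gamma$ can be arbitrarily small at fixed $c$, since splitting a closing token into many types raises $m$ and leaves $\rho$ unchanged.

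**Corollary 3 (An interior optimum implies long-run damage).** *Always $\gamma\le ch/\log m$. In particular, $\gamma<c$ under the hypothesis of Corollary 1.*

Every temperature in the window $(1,\tau_c)$ is therefore asymptotically optimal at each fixed generation, and polynomially worse than $\tau=1$ in the limit.

### 3.4 Total collapse

In the source above, the frequent items are short, so they survive. When all items are long, the head can be lost as well. Take $p_i\propto i^{-\beta}$ with $\beta>1$. Spell the items with independent infinite strings of i.i.d. tokens, drawn from a positive law $\pi$ on $m\ge2$ tokens with entropy $H$. The corpus tree has finitely many forks, so Theorem 2 still applies. Expectations now include the spelling.

**Theorem 4 (A threshold for total collapse).** *For every $\tau>1$, as $T\to\infty$,*
$$\mathcal E_\infty\to1\quad\text{if }\beta H<\log m,\qquad \mathcal E_\infty\to0\quad\text{if }\beta H>\log m .$$

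At $\tau=1$ spelling plays no role and the error is $O(T^{-c})$. Below the threshold, any increase in temperature replaces this with an error tending to one.

## 4 The Band Decomposition under Tail Inflation

Return to the Markov source. Call it *banded* if the vocabulary splits into bands $1,\dots,B$, with $B\ge2$, so that every $\pi_a$ is constant within bands and strictly increasing from band to band. Every non-uniform i.i.d. source is banded.

Score each held-out token by the model's untempered negative log-likelihood, capped at a constant $\Lambda>\log(1/\pi_{\min})$. An unseen continuation costs $\Lambda$. As in Anonymous (2027), the loss on an infinite held-out set decomposes as $\mathcal L=\sum_bw_b\mathcal L_b$, where $w_b$ is the share of targets in band $b$. Let $A(b)$ be the expected $\mathcal L_b$ under temperature 1 minus that under temperature $\tau$. Positive values favour tail inflation.

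**Proposition 1 (The disagreement always occurs).** *Take a banded source and any $\tau>1$. Let $T\to\infty$, either at a fixed $n\ge1$ or after $n\to\infty$. The limiting advantages satisfy*
$$A(1)>0>A(B),\qquad \sum_bw_bA(b)<0 .$$
*If tokens are i.i.d. with law $\pi$, then $A(b)$ is strictly decreasing in $b$. In that case, after $n\to\infty$, the loss on token $j$ tends to $-\log\pi(j)$ at temperature 1 and to $\log m$ at temperature $\tau$.*

This is the pattern of the five disagreeing conditions in Anonymous (2027): a rare-band gain, a common-band loss, a negative slope and a worse aggregate. It appears on both sides of $\tau_c$ and on both sides of $\gamma=c$.

The numerical values do not settle the matter either. Let tokens be i.i.d. with $\pi=(0.4,\,0.25,\,0.25,\,0.05,\,0.05)$, and vary only which tokens are open.

Table 1: Two sources with the same band report. The value of $\tau_c$ comes from the root $\alpha\in(0,1)$ of $1.6^\alpha+2\cdot0.2^\alpha=2$. The other numbers have closed forms.

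| | Source I | Source II |
|---|---|---|
| open tokens | the two of mass $0.25$ | the two of mass $0.05$ |
| weights $w_b$ | $0.1,\ 0.5,\ 0.4$ | the same |
| long-run $A(b)$ | $+1.386,\ -0.223,\ -0.693$ | the same |
| long-run aggregate advantage | $-0.250$ | the same |
| $c$ | $0.500$ | $0.769$ |
| $\gamma$ | $0.431$ | $1.431$ |
| temperatures with $D>0$ | $1<\tau<\tau_c\approx1.17$ | all $\tau>1$ |
| long-run error against $\tau=1$ | polynomially worse | better by a constant factor |
| correct long-run verdict | the aggregate | the rare band |

**Corollary 4 (The report does not determine the verdict).** *No rule based on the limiting long-run values of $(\mathcal L,\{\mathcal L_b\},\{w_b\})$ in the two arms correctly decides, for all i.i.d. sources, whether tail inflation lowers the long-run missing mass.*

Anonymous (2027) recommend withholding the word "improvement" when the two measurements disagree. Corollary 4 supports that caution, since neither can be trusted to break the tie.

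## 5 Limitations and Conclusion

**The learner memorizes.** It shares nothing between prefixes and never invents an item. We run no neural experiments and do not assess the forced-choice probe of Anonymous (2027). Our interior optimum is in missing mass, so it does not explain the optimum in perplexity that they measure in overfitted models.

**The vocabulary is fixed.** Our rare bands hold the least frequent tokens, but their counts still grow with $T$.

**The limits can be slow.** Theorem 1 is driven by a factor of about $T^{D/h}$, so a small $|D|$ requires a very large corpus. We do not treat $D(\tau)=0$ with $\tau\ne1$. By (2), reaching an error of order $T^{-\gamma}$ takes $\Omega(T^{1-\gamma/c})$ generations, and we prove no matching upper bound.

**Conclusion.** For Markov sources of Zipf-distributed strings, the effect of tail inflation on missing mass is set by the sign of $h-H_{1/\tau}$ at a fixed generation and by the sign of $\gamma-c$ in the long run. A gain on the rare bands implies neither sign. Claims that a decoder preserves rare items should therefore be tested on whole items. Corollary 2 gives one such test, and Corollary 3 shows that a good result over a few generations need not last.

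## REFERENCES

Anonymous. Perplexity can reverse the verdict on model collapse: A frequency-band decomposition. Under review at ICLR, 2027.

M. Benati, A. Londei, D. Lanzieri, R. Mastromarino, and V. Loreto. Mitigating model collapse through dreaming learning. arXiv:2610.30009, 2026.

B. Conrad and M. Mitzenmacher. Power laws for monkeys typing randomly: The case of unequal probabilities. *IEEE Transactions on Information Theory*, 2004.

E. Dohmatob, Y. Feng, P. Yang, F. Charton, and J. Kempe. A tale of tails: Model collapse as a change of scaling laws. *ICML*, 2024.

M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

J. Kazdan et al. Collapse or thrive? Perils and promises of synthetic data in a self-generating world. *ICML*, 2025.

T. Kempton and S. Burrell. Local normalization distortion and the thermodynamic formalism of decoding strategies for large language models. arXiv:2503.21929, 2025.

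S. Laruelle and G. Pagès. Nonlinear randomized urn models: A stochastic approximation viewpoint. *Electronic Journal of Probability*, 2019.

R. Lyons, R. Pemantle, and Y. Peres. Ergodic theory on Galton–Watson trees: Speed of random walk and dimension of harmonic measure. *Ergodic Theory and Dynamical Systems*, 1995.

M. Marchi, S. Soatto, P. Chaudhari, and P. Tabuada. Heat death of generative models in closed-loop learning. arXiv:2404.02325, 2024.

G. A. Miller. Some effects of intermittent silence. *American Journal of Psychology*, 1957.

S. Riis. Drift and selection in LLM text ecosystems. arXiv:2604.08554, 2026.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

A. Shih, D. Sadigh, and S. Ermon. Long horizon temperature scaling. *ICML*, 2023.

I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.

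P. Srivastava. Richness is not evenness: Ordered Rényi crossings under self-training. arXiv:2611.08892, 2026.

## A PROOFS

**Proof of Lemma 1.** The eigenvector factors telescope, so $\Pr(\xi_\ell=v)\asymp p(v)^{1/\beta}$ uniformly over $\ell$ and open strings $v$ of length $\ell$. Hence, for every $g\ge0$,
$$\sum_xp(x)^{1/\beta}g(x)\;\asymp\;\mathbb E\sum_{\ell\ge0}\ \sum_{e\text{ closing}}g(\xi_\ell e).\tag{4}$$
Along any path, successive values of $p(\xi_\ell)$ have ratio in $[\pi_{\min},\pi_{\max}]$. So each dyadic interval contains $O(1)$ of the numbers $p(\xi_\ell e)$, and each interval $[\pi_{\min}^2r,r]$ with $r\le1$ contains at least one. Taking $g=p^{-1/\beta}\mathbf 1\{p\ge\varepsilon\}$ shows that $\Theta(\varepsilon^{-1/\beta})$ items have probability at least $\varepsilon$ as $\varepsilon\to0$. This is the rank law.

Write $\lambda=Tp(\xi_\ell e)$. By (4),
$$\sum_xp(x)\varphi(Tp(x))f_T(x)\asymp T^{-c}\,\mathbb E\sum_{\ell,e}\lambda^c\varphi(\lambda)f_T(\xi_\ell e).$$
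We have $\lambda^c\varphi(\lambda)=O(\min(\lambda^c,\lambda^{c-1}))$ with $0<c<1$. For $f_T=1$ the inner sum therefore lies between two positive constants, which proves (a).

For (b), the terms with $\lambda\notin[1/R,R]$ contribute a total that vanishes as $R\to\infty$, uniformly in $T$ and $\xi$. There are $O_R(1)$ other terms. By the ergodic theorem, for almost every $\xi$ the items maximizing $f_T$ among them form a typical sequence, so these terms tend to zero. Bounded convergence finishes the proof. □

**Proof of (2).** Items outside the corpus never appear, so $E_n\ge E_0$. Lemma 1(b) with $\varphi(\lambda)=e^{-\lambda}$ and $f_T=1-e^{Tp}(1-p)^T$ gives $\mathbb E[E_0]=(1+o(1))\mu(T)$. Since $C_n(x)\ge C_0(x)$,
$$\Pr(X_n(x)=0)\le\mathbb E\,e^{-C_0(x)/(1+nk)}=(1-s_np(x))^T\le e^{-s_nTp(x)}.\tag{5}$$
Summing against $p(x)$ gives the upper bound. □

**Proof of Theorem 1.** For $s\ge s_n$, (5) shows that
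$$f_T(x)=e^{s_nTp(x)}\,\big|\Pr(X_n(x)=0)-e^{-sTp(x)}\big|$$
lies in $[0,1]$. Apply Lemma 1(b) with $\varphi(\lambda)=e^{-s_n\lambda}$ and pass to subsequences. It then suffices to take a typical $x=x_T$ with $Tp(x)\to\lambda\in(0,\infty)$ and show that $\Pr(X_n(x)=0)\to e^{-s\lambda}$. Note that $C_0(x)$ converges in law to $\mathrm{Poi}(\lambda)$.

*The case $\tau=1$.* Each of the finitely many binomial steps has a Poisson limit. The counts of $x$ therefore converge in law to the process
$$X_0=C_0,\qquad C_{g+1}=C_g+\mathrm{Poi}(kX_g),\qquad X_g\sim\mathrm{Poi}\big(C_g/(1+gk)\big)\quad(g\ge1).$$
This process is a sum of $C_0$ independent copies started from 1. Hence $\Pr(X_n=0)=e^{-\kappa_n\lambda}$, where
$$\kappa_n=1-\mathbb E\big[e^{-C_n/(1+nk)}\mid C_0=1\big].$$
Started from 1, we have $C_n\ge1$, strictly so with positive probability, which gives $\kappa_n>s_n$. Also $\mathbb E[C_n]=1+nk$, so Jensen's inequality gives $\kappa_n\le1-1/e$.

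*Preparation for $D\ne0$.* Let $v_0,\dots,v_\ell$ be the proper prefixes of $x$, so that $\ell\to\infty$. Write $v_{t+1}=v_tj_t$ and $\lambda_t=Tp(v_t)$. By typicality,
$$S_t:=\sum_{r<t}\log\frac{\Theta(\pi_{v_r})_{j_r}}{\pi_{v_r}(j_r)}=(D+o(1))\,t\qquad(t\to\infty),$$
and $S_t$ does not depend on $T$.

For a large constant $R$, let $L$ be the first $t$ with $\lambda_t<R$. The $\lambda_t$ decrease geometrically to $\lambda_\ell\asymp1$. Hence $0\le\ell-L=O_R(1)$ and $\sum_{t<L}1/\lambda_t=O(1/R)$.

Call $v_t$ *accurate* at generation $g$ if, for some $r>0$, all the ratios $X_g(v_tj)/(r\pi_{v_t}(j))$ lie in $[(1-\eta)^2,(1+2\eta)^2]$. Fix $\eta>0$ so small that at an accurate prefix each decoding probability is within a factor $e^{\pm|D|/4}$ of $\Theta(\pi_{v_t})_j$. By Chebyshev's inequality and a union bound, the event
$$G=\big\{\,|C_0(v_tj)-Tp(v_tj)|\le\eta\,Tp(v_tj)\ \text{ for all }j\text{ and all }t<L\,\big\}$$
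has probability $1-O(1/R)$.

*The case $D>0$.* On $G$, every $v_t$ with $t<L$ is accurate at generation 0. Thus
$$Tq_0(v_L)\ge\lambda_Le^{S_L-DL/4}\to\infty .$$
By Markov's inequality, $C_0(v_L)\le R^2$ with probability at least $1-1/R$. If also $C_0(x)\ge1$, each of the remaining $O_R(1)$ factors of $q_0(x)$ is at least $1/(mR^{2\alpha})$. On the intersection of these events, $Tq_0(x)$ exceeds a deterministic sequence tending to infinity. The first synthetic batch then contains a number of copies of $x$ that tends to infinity in probability.

Given the pool, $X_n(x)=0$ has probability at most $e^{-C_n(x)/(1+nk)}$. Therefore
$$\limsup_T\Pr\big(X_n(x)=0,\ C_0(x)\ge1\big)=O(1/R).$$
Letting $R\to\infty$ gives $\Pr(X_n(x)=0)\to e^{-\lambda}$.

*The case $D<0$.* Put $b=|D|/2$ and
$$Y_g=\max_{t\le\ell}e^{bt}q_g(v_t)/p(v_t).$$
We show by induction on $g$ that $Y_g$ is bounded in probability as $T\to\infty$. Assume this for all $g'<g$, which is vacuous at $g=0$, and fix $\varepsilon>0$.

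Given model $g'$, its batch contains on average at most $kY_{g'}e^{-bt}\lambda_t$ items beginning with $v_t$. Apply Markov's inequality and a union bound, using $\sum_te^{-bt/2}<\infty$. For some constant $K$, with probability at least $1-\varepsilon$, pool $g$ contains at most $Ke^{-bt/2}\lambda_t$ synthetic items beginning with $v_t$, simultaneously for all $t\le\ell$.

Choose a constant $t_0$ with $Ke^{-bt_0/2}\le\eta\pi_{\min}$. On the intersection of that event with $G$,
$$1-\eta\le\frac{C_g(v_tj)}{Tp(v_tj)}\le1+2\eta\qquad\text{for all }j\text{ and all }t_0\le t<L .$$
Given the pool, $X_g(v_tj)$ has mean $C_g(v_tj)/(1+gk)$ and variance at most its mean. A second use of Chebyshev's inequality shows that all these prefixes are accurate at generation $g$, outside a further event of probability $O(1/R)$.

There are at most $t_0+O_R(1)$ other prefixes. Each multiplies $q_g/p$ by at most $1/\pi_{\min}$ and contributes a bounded term to $S_t$. So with probability $1-\varepsilon-O(1/R)$,
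$$q_g(v_t)/p(v_t)\le K'e^{S_t+|D|t/4}\le K''e^{-bt}\qquad\text{for all }t\le\ell,$$
where $K'$ and $K''$ do not depend on $T$. This completes the induction.

It follows that $Tq_g(x)\le\lambda_\ell Y_ge^{-b\ell}\to0$ in probability for each $g<n$. Hence $C_n(x)=C_0(x)$ with probability tending to one, and
$$\Pr(X_n(x)=0)=\mathbb E\big[(1-C_0(x)/N_n)^T\big]+o(1)\to e^{-s_n\lambda}.\qquad\square$$

**Proof of Corollary 2.** Since $p(x)\le\pi_{\max}$,
$$Tp(x)\,e^{-Tp(x)/(1-\pi_{\max})}\le\Pr(C_0(x)=1)\le Tp(x)\,e^{1-Tp(x)}.\tag{6}$$
By Lemma 1(a), the expected number of singletons is $\Theta(T^{1-c})$. Let $f_T(x)$ be the probability, given $C_0(x)=1$, that $q_0(x)$ is not on the asserted side of $1/T$. Along a typical sequence, $\Pr(C_0(x)=1)$ is bounded below, so the proof of Theorem 1 gives $f_T\to0$. By Lemma 1(b), the expected number of exceptions is $o(T^{1-c})$. □

Theorem 2 needs the fact that tempering pushes towards uniformity even when it is applied to a small sample.

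**Lemma 2 (flattening survives subsampling).** *Let $0<\alpha<1$, let $y$ be a positive probability vector on $d\ge2$ tokens, and let $M\sim\mathrm{Mult}(N,y)$ with $N\ge1$. Then*
$$\Phi_N(y):=\sum_j\frac{\mathbb E[\Theta(M)_j]}{y_j}-d\ \ge\ 0 .$$
*For $N\ge3$, equality holds only if $y$ is uniform.*

**Proof.** Since $\Theta(M)_j=0$ when $M_j=0$, size-biasing gives
$$g_j:=\frac{\mathbb E[\Theta(M)_j]}{y_j}=N\,\mathbb E[r_j(M')],\qquad r_j(z)=\frac{\Theta(z+\mathbf e_j)_j}{z_j+1},$$
where $M'\sim\mathrm{Mult}(N-1,y)$. Suppose $z_1\ge z_2+1$, and put $W=\sum_{j>2}z_j^\alpha$. Then
$$\frac1{r_1(z)}=(z_1+1)^{1-\alpha}(W+z_2^\alpha)+z_1+1\ \ge\ (z_1+1)^{1-\alpha}W+z_1+z_2+1,$$
$$\frac1{r_2(z)}=(z_2+1)^{1-\alpha}(W+z_1^\alpha)+z_2+1\ \le\ (z_2+1)^{1-\alpha}W+z_1+z_2+1 .$$
So $r_1(z)\le r_2(z)$, strictly if $z_1>z_2+1$.

Let $z'$ be $z$ with its first two entries swapped. By symmetry,
$$g_1-g_2=N\sum_{z:\,z_1>z_2}\big(\Pr(M'=z)-\Pr(M'=z')\big)\big(r_1(z)-r_2(z)\big).$$
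If $y_1\ge y_2$, every term is nonpositive. If $y_1>y_2$ and $N\ge3$, the term $z=(N-1,0,\dots,0)$ is negative. The same holds for every pair of tokens. Finally, $\sum_jy_jg_j=1$ gives
$$\Phi_N(y)=-\sum_{i<j}(y_i-y_j)(g_i-g_j),$$
and both claims follow. □

**Proof of Theorem 2.** We use the theorem of Robbins & Siegmund (1971). Suppose that nonnegative adapted sequences satisfy $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-a_n+b_n$, with $\sum b_n<\infty$ almost surely. Then, almost surely, $V_n$ has a finite limit and $\sum a_n<\infty$.

Let $\mathcal F_n$ be the history up to the formation of pool $n$. We argue by induction from the root. Suppose $C_n(v)/N_n$ converges almost surely to a positive limit, and let $d=\deg(v)$. It suffices to show that $y_n(j)=C_n(vj)/C_n(v)$ tends to $1/d$ for each child $vj$. This is trivial if $d=1$, so assume $d\ge2$.

Put $V_n=-\sum_j\log y_n(j)$ and $\Delta_j=C_{n+1}(vj)-C_n(vj)$. From $r-r^2\le\log(1+r)\le r$ for $r\ge0$,
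$$V_{n+1}-V_n\le\frac{d\sum_j\Delta_j}{C_n(v)}-\sum_j\frac{\Delta_j}{C_n(vj)}+\zeta_n,\qquad \zeta_n=\sum_j\frac{\Delta_j^2}{C_n(vj)^2}.$$
Each $C_n(vj)$ is a positive integer that increases whenever $\Delta_j\neq0$, and $\Delta_j\le kT$. Hence $\sum_n\zeta_n\le2d(kT)^2$. So $b_n=\mathbb E[\zeta_n\mid\mathcal F_n]$ is almost surely summable.

For $n\ge1$, condition on $\mathcal F_n$ and on the training counts of all items that do not begin with $v$. These determine $X_n(v)$ and $q_n(v)$, and they leave the child counts distributed as $\mathrm{Mult}(X_n(v),y_n)$. Setting $\Phi_0=0$, we obtain
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-\frac{kT}{C_n(v)}\,\mathbb E\big[q_n(v)\,\Phi_{X_n(v)}(y_n)\mid\mathcal F_n\big]+b_n .$$
By Lemma 2 we may keep only the event $X_n(v)=T$. It has probability $(C_n(v)/N_n)^T$, and on it $q_n(v)=1$. The Robbins–Siegmund theorem thus applies with
$$a_n=\frac{k}{1+nk}\Big(\frac{C_n(v)}{N_n}\Big)^{T-1}\Phi_T(y_n).$$
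Since $V_n$ converges, $y_n$ stays in a compact subset of the open simplex. Since $\sum a_n<\infty$ and $\sum 1/(1+nk)=\infty$, we have $\liminf\Phi_T(y_n)=0$. By Lemma 2 and continuity, a subsequence of $y_n$ tends to the uniform vector. The limit of $V_n$ is therefore its minimum value $d\log d$. This is attained only at the uniform vector, so the whole sequence converges to it. □

**Proof of Theorem 3.** By the Perron–Frobenius theorem, items of length $\ell$ have total mass $\Theta(\rho(1)^\ell)=\Theta(m^{-\gamma\ell})$. A corpus item of length $\ell$ has $U(x)\ge m^{-\ell}$. So (3) gives
$$0\le\mathcal E_\infty-\mathbb E[E_0]\le\sum_\ell O(m^{-\gamma\ell})\,e^{-Tm^{-\ell}}=O(T^{-\gamma}).$$
Together with (2), this proves the claims for $\tau>1$, apart from the lower bound when $\gamma<c$.

For that bound, let $\ell=\lceil\log_mT\rceil$, and consider an item $x$ of length $\ell$ with $Tp(x)\ge R$. The probability that some proper prefix $v$ of $x$ has $\deg(v)<m$ is at most
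$$m\sum_ve^{-\pi_{\min}Tp(v)}\le\frac m{\pi_{\min}}\sum_v\frac1{Tp(v)}=O(1/R).$$
Fix $R$ so that this is at most $1/2$. When all these degrees equal $m$, we have $U(x)\le1/T$ and so $(1-U(x))^T\ge1/4$. Items of length $\ell$ have mass $\Theta(T^{-\gamma})$. By Lemma 1(a), those with $Tp(x)<R$ have mass $O(T^{-c})=o(T^{-\gamma})$. Hence $\mathcal E_\infty=\Omega(T^{-\gamma})$.

Now let $\tau=1$, and put $Z_n=C_n(v)/(1+nk)$ for any prefix or item $v$. Lemmas 1 and 2 of Anonymous (2027) state that $Z_n$ is a martingale with
$$\mathrm{Var}(Z_{n+1}\mid\mathcal F_n)\le\frac{k(1+k)Z_n}{(1+(n+1)k)^2}.$$
Both facts follow from the two binomial sampling steps, and omitting the subsample at $n=0$ only lowers the variance. With $\Gamma=k(1+k)\sum_{r\ge1}(1+rk)^{-2}$,
$$\mathbb E[Z_n]=Tp(v),\qquad\mathrm{Var}(Z_n)\le(1+\Gamma)\,Tp(v).\tag{7}$$
Thus $\mathrm{Var}(X_n(x))\le(2+\Gamma)Tp(x)$, and the second-moment inequality gives
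$$\Pr(X_n(x)=0)\le\frac{2+\Gamma}{2+\Gamma+Tp(x)}.$$
Lemma 1(a) yields the upper bound.

For the lower bound, Jensen's inequality gives $\Pr(X_n(x)=0\mid\text{corpus})\ge(1-C_0(x)/T)^T$. Each singleton is therefore missing with probability at least $1/4$. By (6) and Lemma 1(a), singletons have expected mass $\Theta(T^{-c})$. So $\mathbb E[E_n]\ge\mathbb E[E_0]+\Omega(T^{-c})$, uniformly in $n\ge1$. □

**Proof of Corollary 3.** Summing over open strings $v$ of length $\ell$ and applying Jensen's inequality,
$$\rho(1)^\ell\asymp\sum_vp(v)\asymp\mathbb E[p(\xi_\ell)^c]\ge e^{c\,\mathbb E\log p(\xi_\ell)}=e^{-c\ell(h+o(1))}.$$
Hence $-\log\rho(1)\le ch$. □

**Proof of Theorem 4.** The number $J$ of distinct corpus items has mean $\Theta(T^{1/\beta})$. Its variance is at most its mean, because the indicators of occurrence are negatively correlated. So $J\asymp T^{1/\beta}$ with probability tending to one.

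Fix an item $i$. It lies in the corpus with probability tending to one. By the law of large numbers, the first $\ell$ tokens of its spelling have $\pi$-probability $P_\ell=e^{-\ell(H+o(1))}$ almost surely. Condition on this spelling and on the set of corpus items. The other $J-1$ spellings remain independent.

If $\beta H<\log m$, take $\ell=\lceil a\log T\rceil$ with $1/\log m<a<1/(\beta H)$. Then $JP_\ell$ grows as a positive power of $T$. The probability that one of the first $\ell$ prefixes lacks one of its $m$ children is at most $\ell m\,e^{-(J-1)\pi_{\min}P_\ell}$, which tends to zero. So $TU(i)\le Tm^{-\ell}\to0$ with probability tending to one.

If $\beta H>\log m$, take instead $1/(\beta H)<a<1/\log m$. Then $JP_\ell\to0$, so with probability tending to one no other spelling shares those $\ell$ tokens. In that case $TU(i)\ge Tm^{-\ell}\to\infty$.

Thus $\mathbb E[(1-U(i))^T]$ tends to $1$ in the first case and to $0$ in the second, for every fixed $i$. Dominated convergence in (3) completes the proof. □

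**Proof of Proposition 1.** First fix $n$. By the law of large numbers and induction on $n$, for each open string $v$ the model's prediction and $q_n(v)$ converge in probability. Their limits $y_n^v$ and $\bar q_n(v)>0$ satisfy
$$y_n^v=\frac{p(v)\pi_v+k\sum_{g<n}\bar q_g(v)\,\Theta(y_g^v)}{p(v)+k\sum_{g<n}\bar q_g(v)},\qquad \bar q_n(vj)=\bar q_n(v)\,\Theta(y_n^v)_j .$$
At $\tau=1$ this gives $y_n^v=\pi_v$.

Let $\tau>1$, and let token $i$ lie in a higher band than token $j$. If $1<y_i/y_j\le\pi_v(i)/\pi_v(j)$, then $\Theta$ raises this ratio to the power $\alpha<1$, which makes both inequalities strict. Mixing such vectors with each other and with $\pi_v$ keeps them strict. By induction, for $n\ge1$ the vector $y^v=y_n^v$ is constant within bands and increasing across them, while $y^v_j/\pi_v(j)$ is strictly decreasing across them.

Now let $n\to\infty$ first. At $\tau=1$, the pool frequencies are bounded martingales. By (7), their limits converge to $p$ in probability as $T\to\infty$, so the predictions tend to $\pi_v$. At $\tau>1$, the pool tends to $U$. With probability tending to one, every prefix of a fixed open $v$ has degree $m$, so the predictions tend to the uniform vector $y^v$. Again $y^v_j/\pi_v(j)$ is strictly decreasing across bands.

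In both regimes this ratio has mean one under $\pi_v$. It therefore exceeds one on band 1 and is below one on band $B$. In particular $y^v_j\ge\pi_{\min}$, so the cap is inactive in the limit. Losses are bounded and $\sum_vp(v)<\infty$ over open strings, so dominated convergence gives
$$A(b)=\frac{\sum_v\sum_{j\in b}p(v)\pi_v(j)\log\big(y^v_j/\pi_v(j)\big)}{\sum_v\sum_{j\in b}p(v)\pi_v(j)},\qquad \sum_bw_bA(b)=-\frac{\sum_vp(v)\,\mathrm{KL}(\pi_v\,\|\,y^v)}{\sum_vp(v)}.$$
The three signs follow. For i.i.d. tokens, every band averages over $v$ with the same weights, so $A(b)$ is strictly decreasing. The stated long-run losses are those of the two limiting predictions. □

**Proof of Corollary 4.** For both sources of Table 1, $w_b$ is the $\pi$-mass of band $b$. Proposition 1 gives them the same limiting losses in each arm. Source I has $c=1/2$ and $\gamma=\log2/\log5<c$. Source II has $c=1-\log2/\log20$ and $\gamma=\log10/\log5>c$. By Theorem 3, for large $T$ tail inflation raises the long-run error of the first and lowers that of the second. □
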